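# The Price of Missed Rounds in Noisy Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study task allocation by $n$ ants that learn about a task only through a noisy signal, `lack` or `overload`. Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva showed that ants running in lockstep need only constant memory and start-up regret $O(n)$ for one task. They asked whether less synchronization suffices. We let each ant miss each round, independently and without noticing, with a fixed probability $\delta\in(0,1/2]$. We consider one task under their adversarial noise, with a fixed relative width $\gamma\in(0,1/16]$.

We prove that no algorithm retains their guarantee, even with unlimited memory and knowledge of $n$. If the load only rarely exceeds a constant multiple of the demand, then the start-up regret is $\Omega(n\sqrt{\log n})$, even if only underload is charged.

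For underload this bound is tight. We give a self-stabilizing algorithm that attains it for all demands in $[\ln^2n,n/2]$, with high probability over $n^4$ rounds. Its load exceeds $2+O(\gamma)$ times the demand in only polylogarithmically many of these rounds. For the original two-sided guarantee, we place the optimal start-up regret between $\Omega(n\sqrt{\log n})$ and $O(n\log n)$. Finally, we show that missed rounds defeat every fixed finite automaton even without noise.

## 1 Introduction

An ant colony has to match the number of workers on a task to a demand that no ant can observe. An ant senses only whether the task seems to have too few or too many workers, and this impression is unreliable when the number is nearly right. Many ants react to the same stimulus at once, so a colony that reacts quickly risks sending far too many workers.

Dornhaus et al. [1] showed that synchronized ants can be both quick and accurate. Suppose the demand is $d$ and the feedback is correct whenever the load lies outside the *grey zone* $[(1-\gamma)d,(1+\gamma)d]$. Their Algorithm Ant jumps across this zone in every round. Its regret, the total deviation of the load from the demand, is at most $O(n/\gamma)+(5\gamma d+3)t$ after $t$ rounds. In all but $O(\log n/\gamma)$ of any $n^4$ consecutive rounds, its load is within $5\gamma d+3$ of the demand. The jumps require the ants to act in lockstep, and the first open problem in [1] is whether this requirement can be weakened.

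We consider a very mild weakening. Rounds still exist, but each ant sleeps through each round with probability $\delta$ and does not know that it did. How much of the guarantee survives?

The guarantee cannot be kept for any fixed $\delta>0$, whatever the memory. An algorithm that avoids large overloads needs order $\sqrt{\log n}$ rounds to respond to a large demand. Two effects of missed rounds combine to give this bound.

First, missed rounds blur collective actions. After $\ell$ rounds of `overload`, the step counts of the ants differ by about $\sqrt\ell$. A load that has stayed within a constant factor of the demand therefore needs order $\sqrt\ell$ rounds to descend through the grey zone. While it descends, the noise can show `lack` to chosen ants.

Second, missed rounds let false evidence accumulate. Within a window of $c\log n$ rounds, many more than $d=\sqrt n$ ants sleep through every round that would have corrected them.

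The colony has to keep descending, since the demand may have dropped. By the first effect, some window then offers order $\sqrt{\log n}$ opportunities to show `lack`. By the second, an algorithm that responds to so few signals can be tricked into flooding the task.

We also show that $\sqrt{\log n}$ is the right order. Our Algorithm Pulse holds the load above the grey zone for $\Theta(\log n)$ rounds and then dips through it for $\Theta(\sqrt{\log n})$ rounds. Each dip resynchronizes the colony. A flood caused by the noise synchronizes it too, which makes the algorithm self-stabilizing.

### 1.1 Related work

The closest work is [1], which adds noise to the binary-feedback model of Cornejo et al. [2]. Besides the synchronous model, it treats a sequential model in which one ant acts at a time, and there a trivial algorithm performs well. Our model lies between the two.

There are two lower bounds in [1], both on the long-run regret. One holds for adversarial noise and is of order $\gamma d$ per round. The other holds for small automata under sigmoid noise. From the second we take the idea that an unlikely feedback sequence, experienced by a small fraction of the idle ants, can swamp a demand of $\sqrt n$. Holding the load above the grey zone and probing below it is the idea of Algorithm Ant. Other work on the problem concerns richer feedback [3], gossiping ants [4] and switching costs [5]. We know of no earlier bound for this problem with missed rounds.

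Updating each agent independently with a fixed probability is known for cellular automata as $\alpha$-asynchronous updating [6]. Becchetti et al. [7] separate parallel from sequential updates for stateless opinion dynamics. Our main lower bound places no restriction on states.

Our smoothing lemma is an elementary relative of the Li–Yau inequality [8] and of discrete log-convexity estimates such as those in [9, 10]. Resetting timers on a common signal is the principle of pulse-coupled oscillators [11]. The multiplicative rule of Theorem 3.5 is familiar from contention resolution [12].

## 2 Model

### 2.1 Notation and Assumptions

There are $n$ ants and one task with demand $d$. Each ant is a probabilistic automaton with countably many states, each labelled *working* or *idle*. Unless stated otherwise, the automata may differ between ants and may depend on $n,\gamma,\delta$. They may not depend on $d$. The ants use independent coins and do not communicate. A *configuration* lists the states of all ants. The *load* $W_t$ is the number of working ants at time $t$.

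Round $t$ leads from time $t-1$ to time $t$. Each ant *misses* the round with probability $\delta$, independently of everything else, and then keeps its state. Otherwise it makes a *step*: it receives feedback and performs one transition. Throughout, $\delta\in(0,1/2]$, $\alpha=1-\delta$ and $\gamma\in(0,1/16]$.

An algorithm specifies a nonempty set of *admissible* configurations that is closed under executions. A self-stabilizing algorithm admits all configurations. For $\delta=0$, Algorithm Ant admits those in which the phases of the ants are aligned.

Asymptotic notation refers to $n\to\infty$ with $\gamma$ and $\delta$ fixed. "W.h.p." means with probability $1-O(1/n)$, and $x_+=\max\{x,0\}$.

### 2.2 Noisy feedback

Time $t$ is *high* if $W_t>(1+\gamma)d$ and *low* if $W_t<(1-\gamma)d$.

**Adversarial feedback.** In round $t+1$, all feedback is `overload` if $t$ is high and `lack` if $t$ is low. Otherwise an adversary chooses the feedback of each ant separately. The adversary may use coins and sees the configurations up to time $t$. It does not see future coins or misses. This is our default model. The analysis of Algorithm Ant holds against such an adversary, since it uses only that feedback outside the grey zone is correct.

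**Noise-free and sigmoid feedback.** Noise-free feedback [2] is `lack` exactly when $W_t\le d$. It is one of the adversary's legal strategies. With sigmoid feedback [1], each ant independently receives `lack` with probability $1/(1+e^{-\lambda(d-W_t)})$.

### 2.3 Regret, start-up cost and safety

The regret and its underload part are
$$R(t)=\sum_{i=1}^t|d-W_i|,\qquad U(t)=\sum_{i=1}^t(d-W_i)_+ .$$
Given $K\ge2$, a *flood* is a time $t$ with $W_t>Kd$.

**Definition 2.1.** *Each of the following is required for every demand $d\in[\ln^2n,n/2]$, every admissible initial configuration and every adversary.*

- *An algorithm has* start-up cost $Cn$ *if, for each $t\le n^4$, we have $U(t)\le Cn+dt/3$ with probability at least $3/4$.*
- *An algorithm is* $K$-safe *if, with probability at least $3/4$, there are at most $n$ floods up to time $n^4$.*

Both requirements are much weaker than the guarantee of [1, Theorem 3.1]. In particular, for $\delta=0$ Algorithm Ant is $2$-safe and has start-up cost $O(n)$.

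The *lack run* from a configuration is the process in which all feedback is `lack`, whatever the load. The *overload run* is defined in the same way. Ants still miss rounds in both.

**Definition 2.2.** *An algorithm is* $(L,\beta)$-responsive *if the lack run from each admissible configuration has expected load at least $\beta n$ at some time in $[0,L]$. It is* $T$-releasing for $d$ *if the overload run from each admissible configuration has, with probability at least $1/2$, load at most $d$ at some time in $[0,T]$.*

## 3 Results and Discussion

### 3.1 High-Level Overview

(i) Every $K$-safe algorithm has start-up cost $\Omega(n\sqrt{\log n})$. (Theorem 3.1)

(ii) For every constant $K\ge2e^{200\gamma}=2+O(\gamma)$, this is optimal. (Theorem 3.4)

(iii) The accuracy and convergence time of Algorithm Ant can be recovered with start-up regret $O(n\log n)$. (Theorem 3.5)

(iv) A fixed finite automaton fails even without noise. (Theorem 3.6)

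### 3.2 Results for Adversarial Noise

**Theorem 3.1.** *Fix $\gamma$, $\delta$ and $K\ge2$. If a $K$-safe algorithm has start-up cost $Cn$, then $C=\Omega(\sqrt{\log n})$.*

The proof needs no corrupted memory. It uses only configurations that the colony reaches under demand $\lceil\sqrt n\rceil$, followed by one change of demand. The theorem comes from the following quantitative statement.

**Theorem 3.2.** *Let $d\ge10^4\gamma^{-2}\ln n$ and $K\ge2$, and let $L\ge1$ and $T\le n$ be integers. Suppose that an algorithm is $(L,\beta)$-responsive and $T$-releasing for $d$, and that*
$$10^4\,\frac{\ln(1/\delta)}{\gamma^2\delta}\,L^2\ln K\le\ln\frac{\beta n}{d}.\tag{1}$$
*Put $N=T+\lceil\ln n\rceil$. From every admissible configuration, some adversary causes a flood by time $N$ with probability at least $1/(5N\log_2n)$.*

Insisting on linear start-up cost and fast release therefore raises the long-run regret by a polynomial factor.

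**Corollary 3.3.** *Let $d=\lceil\sqrt n\rceil$. Suppose that an algorithm has start-up cost $O(n)$ and is $n^{o(1)}$-releasing for $d$. Then there is a constant $c>0$ such that, for large $n$, some adversary forces $\liminf_{t\to\infty}\mathbb E[R(t)]/t\ge n^cd$.*

The next two theorems hold for every demand $d\in[\ln^2n,n/2]$, every initial configuration and every adversary. Both algorithms know $n$ and $\gamma$.

**Theorem 3.4.** *W.h.p., Algorithm Pulse satisfies*
$$U(t)\le O(n\sqrt{\log n})+4\gamma dt\qquad\text{for all }t\le n^4,$$
*and $W_t\le2e^{200\gamma}d$ for all but $O(\log^4n)$ times $t\le n^4$.*

**Theorem 3.5.** *Fix $\varepsilon\in(0,1]$. There is an algorithm with $O(\log n)$ states such that w.h.p. $|d-W_t|\le(1+\varepsilon)\gamma d$ at all times from $O(\log n)$ to $n^4$. In particular, $R(t)\le O(n\log n)+(1+\varepsilon)\gamma dt$ for $t\le n^4$.*

Theorems 3.1 and 3.4 match for the start-up cost of Definition 2.1, which charges underload only. For the full two-sided guarantee of [1], Theorems 3.1 and 3.5 leave a gap of $\sqrt{\log n}$.

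### 3.3 Results Without Noise

**Theorem 3.6.** *Fix $\delta$ and a finite probabilistic automaton that does not depend on $n$ and is run by all ants. Let $d=\lceil\sqrt n\rceil$. Let the feedback be noise-free, or sigmoid with $\lambda\ge8\ln n$. There are a constant $c>0$ and a state with the following property. If all ants start in that state, then w.h.p. either no ant works up to time $n^4$, or $R(n^4)/n^4\ge n^cd$.*

All ants start in the same state, so their phases are initially aligned. For $\delta=0$, Algorithm Ant is a finite automaton that succeeds from such a start.

## 4 The Flooding Adversary - Theorems 3.1 and 3.2

We describe the argument here and give the proofs in Appendix A.

In an overload run, the expected load at time $t$ is $f(t)=\mathbb E[g(\mathrm{Bin}(t,\alpha))]$. Here $g(j)$ is the expected load when every ant has made exactly $j$ steps. The algorithm controls $g$ completely, but $g$ is nonnegative. This alone prevents $f$ from dropping quickly unless it was recently very large.

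**Lemma 4.1.** *Let $g\ge0$ and $f(t)=\mathbb E[g(\mathrm{Bin}(t,\alpha))]$. Let $a\in(0,1]$, $K\ge2$ and $D>0$, and let $1\le r\le\ell$ be integers. If $f(\ell)\le D$, $f(\ell-r)\ge e^aD$ and $f(t)\le KD$ for all $t\le\ell$, then*
$$\ell<\frac{48\,r^2\ln K}{a^2\delta}.$$

Assume the hypotheses of Theorem 3.2 and set
$$A=\Big\lceil\frac{768\ln K}{\gamma^2\delta}\Big\rceil,\qquad H=2AL^2,\qquad J=\frac{160HK}{\gamma},\qquad N'=T+H.$$

The *reference execution* starts in the given configuration and uses noise-free feedback. Let $Z_t$ be its load. Time $t$ is a *hit* if $Z_t\le d$, and it is *near* if $Z_t\le(1+\gamma/2)d$. After a near time, the adversary could have shown `lack` to any ant. A time $s\ge0$ *opens a window* if $[s,s+H)\cap[0,N']$ contains at least $L$ near times.

**Claim 4.2.** *With probability at least $0.4$, the reference execution has a flood by time $N'$ or some time opens a window.*

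Fix $s$, and make a *misled copy* of every ant at time $s$. From then on the copy has its own coins and misses. In round $t+1$ its feedback is `lack` if $t$ is near, and `overload` otherwise. Let $m(t)$ be the expected number of working copies at time $t$, conditional on the whole reference execution.

The adversary cannot simply mislead all ants. They might respond gradually, lift the load out of the grey zone, and so end the deception. It needs a moment at which the response jumps.

**Claim 4.3.** *Suppose that $s$ opens a window, and let $t_1<\dots<t_L$ be the first $L$ near times from $s$ on. There are a time $t^*\in[s,t_L+1]$ and a number $m^*\in[Kd,n]$ such that $m(t^*)\ge Jm^*$, while $m(t)\le m^*$ for all near times $t\in[s,t^*)$.*

The adversary misleads a random fraction, about $\gamma d/(Hm^*)$, of the ants. Before $t^*$ they are too few to affect which feedback is legal. At $t^*$ they flood the task.

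## 5 Algorithm Pulse - Theorem 3.4

Each ant has a *level* $p$, which is the probability with which it works after a recent `lack`. This probability fades if no `lack` arrives for $B=\Theta(\log n)$ steps. A new `lack` restores it, but only after a delay of $h=\Theta(\sqrt{\log n})$ steps. Because of the delay, the adversary cannot stop a descending load inside the grey zone. The load falls through it, and nearly all ants see `lack` at about the same time.

The time between dips grows with the ratio of the total level to the demand, so an ant that sees too few dips lowers its level. An ant that sees a run of `lack` longer than any dip raises an alarm.

Let $b$ be the least even integer with $b\ge20\sqrt{\ln n}$, and put
$$h=8b,\quad L=33b,\quad B=b^2,\quad M=b^5,\quad\eta=\gamma/b,\quad\varphi(x)=e^{-\eta(x-B)_+}.$$

An ant stores a level $p\in\{1,e^{-\eta},e^{-2\eta},\dots\}$, a step counter modulo $M$, a number of *beats*, and a list of past feedback. All of these are arbitrary at time $0$. An entry of the list is *ripe* once at least $h$ entries follow it. The *age* $a$ is the number of entries after the last `lack`. The *ripe age* $a^*$ is the number of entries after the last ripe `lack`. Either is $\infty$ if there is no such entry.

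---

**Algorithm Pulse** (one step of one ant)

1. Receive feedback. If it is `lack` and $a\ge L$, count one beat. Append the feedback to the list.
2. Advance the step counter. If it becomes $0$, an *epoch* ends. In that case, set $p\leftarrow e^{-\eta}p$ if there were fewer than $M/(B+120b)$ beats, and reset the number of beats.
3. If the last $L$ entries are all `lack`, raise an *alarm*: set $p\leftarrow1$.
4. Work with probability $q=p\,\varphi(a^*)$, using a fresh coin.

---

**Analysis.** The proofs are in Appendix B. Let
$$P_t=\sum_ip_i(t),\qquad Q_t=\sum_iq_i(t),\qquad Y_t=\sum_{i:\,a_i(t)\le L}p_i(t).$$
Two facts are immediate. An ant lowers its level at most once in any $M$ rounds. Also, since $a^*$ grows by at most one per step,
$$Q_{t+1}\ge e^{-2\eta}Q_t.\tag{2}$$

An ant is *prompt at $s$* if it makes a step in the $b/2$ rounds after time $s$, and at least $h$ steps in the $24b$ rounds after those. Let $N_i(s,t)$ be the number of steps of ant $i$ in rounds $s+1,\dots,s+t$. Define
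$$S_s(t)=\sum_ip_i(s)\,\varphi\big(a_i(s)+N_i(s,t)\big),$$
and let $F_s(t)$ be its expectation given the configuration at time $s$. Finally, let $t_0=b+\lceil\log_2(n/d)\rceil$.

**Claim 5.1.** *W.h.p. the following hold uniformly up to time $2n^4$.*

- **(E1)** *In any $t\le n$ consecutive rounds, every ant makes $\alpha t\pm b\sqrt t/8$ steps. In any $3M$ consecutive rounds, no ant misses $b$ disjoint stretches of $b$ rounds.*
- **(E2)** *$|W_t-Q_t|=o(Q_t+d)$ for $t\ge t_0$.*
- **(E3)** *$|S_s(t)-F_s(t)|=o(F_s(t)+d)$.*
- **(E4)** *For each of the weightings $w_i=p_i(s)$, $w_i=p_i(s)\mathbb 1_{a_i(s)\le L}$ and $w_i=q_i(s)$, the ants that are not prompt at $s$ have total weight $o(\sum_iw_i+d)$. In any $3L$ consecutive rounds, all but $o(n)$ ants make at least $L$ steps.*

The remaining claims assume these events and concern times up to $n^4$. A time $s\ge t_0$ is a *start* if $Y_s\ge e^{37\gamma}d$ and the times $s,\dots,s+25b$ are high.

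**Claim 5.2.** *Let $s$ be a start, with $Y_s=e^{x\gamma}d$ and $P_s=e^{y\gamma}d$. Let $s+\tau$ be the first later time that is not high.*

1. *We have $\min\{2B,\,B+(x-36)b\}\le\alpha\tau\le B+(2y+2)b$.*
2. *The times in $s+\tau+[7b,8b]$ are low, and those in $s+\tau+[32b,B]$ are high.*
3. *With $s'=s+\tau+L$, there is no alarm in rounds $s+1,\dots,s'$, and $Y_{s'}\ge(1-o(1))P_s$. In particular, $s'$ is a start if $y\ge38$.*

We call the rounds $s+1,\dots,s'$ a *cycle*. From now on, floods refer to $K=2e^{200\gamma}$.

**Claim 5.3.** *If $t$ is a flood and some time in $[t_0,t)$ is not high, then there is a start $s\le t$ with $Y_s\ge e^{200\gamma}d$.*

**Claim 5.4.** *After such a start, cycles follow one another without interruption, and there is no flood after time $s+O(b^8)$.*

The underload bound must also hold when the colony never synchronizes. Call time $t$ *starved* if $W_t<(1-3\gamma)d$.

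**Claim 5.5.** *If $t\ge t_0+b$ is starved, then no time in $[t+124b,\,t+B/2-b]$ is starved.*

## 6 Conclusion and Open Problems

Under adversarial noise, any fixed rate of missed rounds raises the optimal underload start-up cost of $K$-safe algorithms from $O(n)$ to $\Theta(n\sqrt{\log n})$, for every constant $K\ge2e^{200\gamma}$. Three questions remain.

- What is the optimal start-up regret under the full two-sided guarantee of [1]?
- Does Theorem 3.6 extend to sigmoid noise whose grey zone has constant relative width?
- Do the two upper bounds extend to several tasks?

## A Missing Proofs of Section 4 and Proofs of the Lower Bounds

*Proof of Lemma 4.1.* Add the constant $D-f(\ell)$ to $g$. Now $f(\ell)=D$, $f(\ell-r)\ge e^aD$, and $f\le(K+1)D$ on $[0,\ell]$. Define a random variable $X$ by
$$\mathbb P[X=\ell-j]=g(j)\,\mathbb P[\mathrm{Bin}(\ell,\alpha)=j]/D.$$
Write $(x)_k=x(x-1)\cdots(x-k+1)$. The ratio of $\mathbb P[\mathrm{Bin}(\ell-k,\alpha)=j]$ to $\mathbb P[\mathrm{Bin}(\ell,\alpha)=j]$ is $(\ell-j)_k/((\ell)_k\delta^k)$. Hence
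$$\frac{f(\ell-k)}{D}=\frac{\mathbb E[(X)_k]}{(\ell)_k\,\delta^k}\qquad(0\le k\le\ell).\tag{3}$$
The case $k=r$ gives $\|X\|_r\ge e^{a/r}\delta(\ell-r)$.

Suppose the conclusion fails, and take $k=\lceil4r\ln K/a\rceil$. Then $r\le k\le6r\ln K/a$, so $2k/(\delta\ell)\le a/(4r)$. In particular $k\le\ell$. By the triangle inequality and monotonicity of norms,
$$\|(X-k)_+\|_k\ge\|X\|_r-k\ge e^{a/r}(\delta\ell-2k)\ge e^{a/r}\Big(1-\frac a{4r}\Big)\delta\ell\ge e^{a/(2r)}\delta\ell.$$
Since $(X)_k\ge(X-k)_+^k$ and $(\ell)_k\le\ell^k$, equation (3) gives
$$f(\ell-k)/D\ge e^{ak/(2r)}\ge K^2>K+1,$$
a contradiction. □

We record two consequences of (1). It implies $4H\ln(1/\delta)\le\ln(\beta n/d)$. Hence $H\le\frac12\ln n$ and $N'+1\le N$.

Next, each of $\ln(320A)$, $\ln K$ and $\ln(1/\gamma)$ is at most $A/4$. So $\ln J\le3A/4+2\ln L\le AL$, and $(L+1)\ln J\le H$. Using also $\ln K\le H$ and $2+\ln(1/\delta)\le4\ln(1/\delta)$, we obtain
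$$J^{L+1}Kd\le\delta^H\beta n.\tag{4}$$

*Proof of Claim 4.2.* Let $f_\sigma(j)$ be the expected load at time $j$ of the overload run from the reference configuration at time $\sigma$. The reference execution follows this run up to and including the next hit. In an overload run the ants are independent. By Theorem D.1 and a union bound, with probability at least $1-2N^2e^{-\gamma^2d/1200}\ge0.9$,
$$|Z_{\sigma+j}-f_\sigma(j)|\le\frac\gamma{20}\max\{f_\sigma(j),d\}\tag{5}$$
whenever $\sigma+j\le N'$ and $[\sigma,\sigma+j)$ contains no hit.

The algorithm is $T$-releasing, so $[H,N']$ contains a hit with probability at least $1/2$. Assume both events, and assume that there is no flood by time $N'$. We find a window.

Cut time after every hit. This divides the times up to the last hit in $[0,N']$ into *blocks*. Consider a block $[\sigma,\sigma+\ell]$, and let $r\ge1$ be the number of consecutive near times at its end. We claim that
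$$\ell+1\le Ar^2.\tag{6}$$
This is clear if $r=\ell+1$. Otherwise time $\sigma+\ell-r$ is not near. Put $D=d/(1-\gamma/20)$. By (5), we have $f_\sigma(\ell)\le D$ and $f_\sigma\le KD$ on $[0,\ell]$, and
$$f_\sigma(\ell-r)\ge\frac{1+\gamma/2}{1+\gamma/20}\,d\ge e^{\gamma/4}D.$$
Lemma 4.1 with $a=\gamma/4$ gives (6).

If $[0,H)$ contains $L$ near times, then time $0$ opens a window. Otherwise the values $r$ of the blocks that end before $H$ sum to less than $L$. By (6), these blocks have total length less than $AL^2$. The next block ends in $[H,N']$, so its length exceeds $H-AL^2=AL^2$. By (6) its last $L$ times are near, and the first of them opens a window. □

*Proof of Claim 4.3.* The configuration at time $s$ is admissible. So its lack run has expected load at least $\beta n$ at some time $j\le L$.

Suppose $j\ge1$. With probability at least $\delta^H$, a given copy misses every round $t+1$ for which $t\in[s,t_j]$ is not near. Conditional on this, its state at time $t_j+1$ is distributed as at time $j$ of the lack run. Summing over the copies gives $m(t_j+1)\ge\delta^H\beta n$. If $j=0$, then $m(s)\ge\beta n$.

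Put $t_{L+1}=t_L+1$ and $m_0=Kd$. For $1\le i\le L+1$, let
$$m_i=\max\Big\{Kd,\ \max_{s\le t\le t_i}m(t)\Big\}.$$
By (4), $m_{L+1}\ge J^{L+1}m_0$ and $Kd\le n$. So $m_{i+1}\ge Jm_i$ for some $i\in[0,L]$. Take $m^*=m_i$, and take $t^*\in[s,t_{i+1}]$ with $m(t^*)=m_{i+1}$. The near times in $[s,t^*)$ are among $t_1,\dots,t_i$. □

*Proof of Theorem 3.2.* If the reference execution has a flood by time $N'$ with probability at least $0.1$, the adversary uses noise-free feedback. Otherwise, by Claim 4.2, with probability at least $0.3$ the reference execution has no such flood and some $s\le N'$ opens a window.

Let $\theta=\gamma d/(40H)\ge2$. For each such execution, take the first such $s$, and take $t^*$ and $m^*$ from Claim 4.3. Let $v$ be the power of $1/2$ with $\theta/2<vm^*\le\theta$. Then $1/n<v<1$, so there are at most $N\log_2n$ possible pairs $(s,v)$. Fix a pair that arises with probability at least $0.3/(N\log_2n)$.

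The adversary gives noise-free feedback until time $s$. It then puts each ant into a set $V$ independently with probability $v$. It continues the reference execution, using the real ants outside $V$ and private simulations of the ants in $V$. It gives the ants outside $V$ their reference feedback, and it gives the real ants in $V$ the feedback of misled copies. If this ever becomes illegal, it switches to any legal strategy. Until then,
$$W_t=Z_t-Z_t^V+X_t^V,$$
where $Z^V_t$ and $X^V_t$ count the members of $V$ that work in the reference execution and as misled copies, respectively.

Condition on a reference execution that yields the fixed pair $(s,v)$. For $t\in[s,t^*)$, the mean of $Z_t^V$ is at most $vKd\le\theta$. For near $t\in[s,t^*)$, the mean of $X_t^V$ is at most $vm^*\le\theta$. These are at most $2H$ variables. By Markov's inequality, all of them are at most $\gamma d/2$ with probability at least $0.9$.

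In that case all feedback up to round $t^*$ is legal:

- Some ant is to receive `overload` in round $t+1$ only if $Z_t>d$. Then $W_t\ge(1-\gamma/2)d$.
- Some ant is to receive `lack` in round $t+1$ only if $t$ is near. Then $W_t\le(1+\gamma)d$.

Finally, $X^V_{t^*}$ is a sum of independent indicators with mean at least $vJm^*>J\theta/2=2Kd$. By Theorem D.1 it exceeds $Kd$ with probability at least $0.9$. So $t^*\le N$ is a flood with conditional probability at least $0.8$. As $0.3\cdot0.8>1/5$, the theorem follows. □

*Proof of Theorem 3.1.* Suppose $C\le c\sqrt{\ln n}$ for a small constant $c>0$. Put $L=\lceil13C\rceil+1$ and $d=\lceil\sqrt n\rceil$.

Under demand $D=\lfloor n/2\rfloor$, an execution follows the lack run as long as the load is at most $n/4$. If the load is at most $n/4$ at all times up to $L$, then for large $n$
$$U(L)\ge L(D-n/4)>Cn+DL/3.$$
So with probability at least $3/4$, the lack run exceeds $n/4$ by time $L$. Its expected loads at times $0,\dots,L$ thus sum to at least $3n/16$. The algorithm is therefore $(L,\beta)$-responsive with $\beta=1/(6(L+1))$.

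Under demand $\lfloor d/K\rfloor$, every time with load above $d$ is high and is a flood. So $K$-safety implies that the algorithm is $n$-releasing for $d$.

For small $c$ and large $n$, condition (1) holds. Under demand $d$, restart the adversary of Theorem 3.2 every $2n$ rounds. The number of floods up to time $n^4$ stochastically dominates
$$\mathrm{Bin}\big(\lfloor n^3/2\rfloor,\ 1/(10n\log_2n)\big).$$
W.h.p. this exceeds $n$, which contradicts $K$-safety. □

*Proof of Corollary 3.3.* As above, the algorithm is $(L,\beta)$-responsive, now with constant $L$ and $\beta$. So (1) holds with $K=n^{2c}$ for some constant $c>0$. Restart the adversary every $N+1=n^{o(1)}$ rounds. Each attempt contributes expected regret at least $(K-1)d/(5N\log_2n)$. □

## B Missing Proofs of Section 5 and Proofs of the Upper Bounds

*Proof of Claim 5.1.* For (E1), fix an ant and an interval. By Hoeffding's inequality, the first statement fails with probability at most $2e^{-b^2/32}\le2n^{-12}$. The second fails with probability at most $(3M)^b2^{-b^2}\le n^{-100}$. A union bound completes (E1).

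Given the configuration at time $s$, each sum in (E3) and (E4) has independent terms in $[0,1]$, because the terms depend only on future misses. An ant is prompt with probability $1-o(1)$, and it makes at least $L$ steps in $3L$ rounds with probability $1-o(1)$. Apply Theorem D.1 with $\varepsilon=(\ln n)^{-1/4}$ and with $m$ equal to the mean plus $d$. Since $d\ge\ln^2n$, each of the polynomially many statements fails with probability $n^{-\omega(1)}$.

For (E2), the number of ants that make no step by time $t_0$ has mean at most $2^{-b}d$, so w.h.p. it is $o(d)$. Fix $t\ge t_0$ and condition on all misses. Let $W'$ and $Q'$ be the parts of $W_t$ and $Q_t$ due to ants that have made a step by time $t$. The last coin of such an ant is tossed in a fixed round, and its bias $q_i(t)$ is determined before the toss. Revealing these coins in chronological order gives
$$\mathbb E\big[\exp\big(zW'-(e^z-1)Q'\big)\big]\le1\qquad\text{for every real }z.$$
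Markov's inequality with $z=\pm1/b$ shows that $|W'-Q'|\le Q'/b+7b\ln n$ with probability at least $1-2n^{-7}$. As $b\ln n=o(d)$, a union bound gives (E2). □

We next bound how long the load can stay high. Let
$$\mu=\delta+\alpha e^{-\eta}\le e^{-\alpha\eta(1-\eta)},\qquad\Phi_s(t)=\mu^t\sum_ip_i(s)\,e^{-\eta(a_i(s)-B)}.$$
Since $\varphi(x)\le e^{-\eta(x-B)}$, we have $F_s(t)\le\Phi_s(t)\le P_se^{\eta B}\mu^t$.

Suppose that by time $s+t$ no `lack` received after time $s$ has ripened, and no alarm has occurred after time $s$. Then $a_i^*(s+t)\ge a_i(s)+N_i(s,t)$, with equality if $N_i(s,t)\ge h$. By (E1), every ant makes at least $L>h$ steps in $B/2$ rounds. Under this supposition, therefore,
$$Q_{s+t}\le S_s(t),\qquad\text{and}\qquad Q_{s+t}\ge e^{-\eta}S_s(t)\ \text{ if }B/2\le t\le M.\tag{7}$$

**Claim B.1.** *Let $s\ge t_0$ and $P_s\le e^{y\gamma}d$, where $0\le y\le\gamma^{-1}\ln n$. Then some time $s+t$ with $0\le\alpha t\le B+(2y+2)b=O(b^3)$ is not high.*

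*Proof.* Let $t=\lceil(B+(2y+1)b)/\alpha\rceil$. Then $\alpha t(1-\eta)\ge B+yb$, so $F_s(t)\le d$. If the times $s,\dots,s+t-1$ are high, then (7), (E3) and (E2) give $W_{s+t}\le(1+o(1))d$. □

*Proof of Claim 5.2.* We drop the subscript $s$ from $F$ and $\Phi$. The upper bound on $\tau$ is Claim B.1. It shows that all times considered below lie within $M$ rounds of $s$. Hence no level falls below $e^{-\eta}$ times its value at time $s$.

**Lower bound on $\tau$.** For $25b\le t\le B/2$, an ant that is prompt at $s$ and has $a_i(s)\le L$ has ripe age at most $L+B/2\le B$ at time $s+t$. So it has $q=p$. By (E4), $Q_{s+t}\ge(1-o(1))Y_s$, and $s+t$ is high. Thus $\tau>B/2$.

Time $s+\tau$ is not high, so (E2), (7) and (E3) give
$$F(\tau)\le e^{\gamma+o(1)}d.\tag{8}$$
For $t\le4B$, the standard deviation of $\mathrm{Bin}(t,\alpha)$ is at most $b$. Jensen's inequality then yields
$$F(t)\ge Y_s\exp\big(-\eta(L+\alpha t-B)_+-\gamma\big).$$
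If $\tau\le4B$, comparison with (8) gives $L+\alpha\tau-B\ge(x-3)b$. If $\tau>4B$, then $\alpha\tau>2B$. This proves part 1. Since $x\ge37$, we also have $\alpha\tau\ge B+b$.

**The descent.** We use the identity $\varphi(z)=e^{-\eta(z-B)}e^{-\eta(B-z)_+}$. Weighting the outcome $j$ of $\mathrm{Bin}(\tau,\alpha)$ by $e^{-\eta j}/\mu^\tau$ gives $\mathrm{Bin}(\tau,\alpha')$, where $\alpha'=\alpha e^{-\eta}/\mu\ge\alpha(1-\eta)$. Ages are nonnegative, so Jensen's inequality gives
$$F(\tau)\ge\Phi(\tau)\exp\big(-\eta\,\mathbb E[(B-\mathrm{Bin}(\tau,\alpha'))_+]\big).$$

We have $\alpha'\tau\ge(B+b)(1-\eta)\ge B$. The expectation can only grow if we replace $\tau$ by $\lceil B/\alpha'\rceil\le4B$. It is then at most the standard deviation, which is at most $b$. By (8), $\Phi(\tau)\le e^{2\gamma+o(1)}d$.

Every ant received `overload` during rounds $s+1,\dots,s+\tau$, and the first `lack` after time $s$ comes in round $s+\tau+1$ or later. So by time $s+\tau+h$ no new `lack` has ripened and no alarm has occurred. Hence (7) applies for $t\in[\tau+7b,\tau+8b]$. For these $t$,
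$$F(t)\le\Phi(\tau)\mu^{7b}\le e^{-3\gamma/2+o(1)}d.$$
As $e^{-3\gamma/2}<1-\gamma$, the times $s+t$ are low.

**The recovery.** Let $s_1=s+\tau+7b$. An ant that is prompt at $s_1$ receives a `lack` that is ripe by time $s_1+25b$. It has $q=p$ throughout $[s_1+25b,s_1+B]$, and its age at time $s'$ is at most $L$. By (E4), these ants have total level at least $(1-o(1))P_s$. This gives the remaining part of 2 and the bound on $Y_{s'}$.

Within the cycle, `lack` can occur only in rounds $s+\tau+1,\dots,s+\tau+32b$. These are fewer than $L$ rounds, so there is no alarm. □

*Proof of Claim 5.3.* Let $s-1$ be the last time before $t$ that is not high. Rounds $s+1,\dots,t$ give only `overload`. An ant with $a_i(s)>L$ therefore has $q_i(t)\le q_i(s-1)$, and every other ant has $q_i(t)\le p_i(s)$. So $Q_t\le Q_{s-1}+Y_s$. By (E2),
$$Y_s\ge(K-1-\gamma-o(1))d\ge e^{200\gamma}d.$$
The times $s,\dots,t$ are high. By (2), $Q$ stays above $(1-o(1))e^{-50\gamma}Kd$ for $25b$ rounds after $t$, so those times are high as well. □

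*Proof of Claim 5.4.* Write $P_t=e^{y_t\gamma}d$, so that $200\le y_s=O(b^2)$. While cycles continue there are no alarms. So $y_t$ is nonincreasing, and it falls by at most $1/b$ in any $M$ rounds. Every cycle after the first has $x\ge y-1$. By Claim 5.2, $\alpha$ times its length lies between
$$\min\{2B,\ B+(y-37)b\}\qquad\text{and}\qquad B+(2y+35)b.$$

In a cycle, every ant first receives at least $L$ values `overload`, and all values `lack` fall within $32b<L$ consecutive rounds. So an ant counts at most one beat per cycle. It counts exactly one unless it misses all of the at least $b$ consecutive rounds that follow the low times.

Consider an epoch that begins after time $s$ and during which cycles continue. By (E1), it lasts $(1\pm O(b^{-3/2}))M/\alpha$ rounds, and the ant loses fewer than $b$ beats by missing rounds. The two boundary cycles have length $O(b^3)$. Since $M/B=b^3$, we obtain:

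- If $y_t\le41$ throughout the epoch, it has at least $M/(B+117b)-o(b^2)$ beats.
- If $y_t\ge160$ throughout the epoch, it has at most $M/(B+123b)+o(b^2)$ beats.

Both main terms differ from the threshold $M/(B+120b)$ by $(3-o(1))b^2$. So the level is kept in the first case and lowered in the second.

Once $y_t\le41$, only epochs already in progress can lower a level. Hence $y_t\ge40$ always, and by Claim 5.2 the cycles continue.

While $y_t\ge160$, every ant lowers its level in every $6M$ rounds. So $y_t<160$ after $O(b^3M)=O(b^8)$ rounds. From then on $Q_t\le P_t\le e^{160\gamma}d$, and (E2) excludes floods. □

*Proof of Claim 5.5.* Let $s=t-b/2$. By (2) and (E2), $Q$ is at most $e^\gamma Q_t\le e^{-2\gamma+o(1)}d$ throughout $[s,t]$. So all these times are low.

Some time $t'\in[s+25b,s+25b+3L]$ is not low. Otherwise, by (E4), all but $o(n)$ ants would have raised an alarm and would be working at the end of this interval, which is then not low.

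Call an ant *fresh* if one of its `lack` entries ripens during $(s,t']$. Every ant that is prompt at $s$ is fresh, and so is every ant that raises an alarm during $(s,t']$. The remaining ants have $q_i(t')\le q_i(s)$, so by (E4) they contribute $o(d)$ to $Q_{t'}$.

A fresh ant has ripe age at most $h+B/2\le B$, and hence $q=p$, throughout $[t',s+B/2]$. On this interval, therefore,
$$Q\ge e^{-\eta}\big(Q_{t'}-o(d)\big)\ge(1-\gamma-o(1))d.$$
So no time in it is starved. The claim follows because $t'\le s+124b$. □

*Proof of Theorem 3.4.* By Claim B.1, some time in $[t_0,t_0+O(b^3)]$ is not high. By Claims 5.3 and 5.4, all later floods lie within $O(b^8)$ rounds of the first of them. So there are $O(b^8)=O(\log^4n)$ floods.

By Claim 5.5, at most $t_0+O(b)+O(t/b)$ of the first $t$ times are starved. Each contributes at most $d$ to $U(t)$, and every other time contributes at most $3\gamma d$. Since $d\log_2(n/d)\le n$,
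$$U(t)\le O(n+db)+(3\gamma+o(1))\,dt.\qquad\square$$

*Proof of Theorem 3.5.* Here let $\eta=\varepsilon\gamma/4$. Each ant stores an integer $j\in[0,\lceil\eta^{-1}\ln n\rceil]$. It decreases $j$ by one on `lack` and increases it by one on `overload`, staying within this range. It then works with probability $q=e^{-\eta j}$. The proof of (E2) applies unchanged.

In one round, $Q$ changes by a factor in $[e^{-\eta},e^\eta]$. For $t\ge t_0$, it cannot increase if $Q_t>(1+\gamma+\eta)d$, and it cannot decrease if $Q_t<(1-\gamma-\eta)d$. So each of the inequalities
$$Q_t\le(1+\gamma+3\eta)d,\qquad Q_t\ge(1-\gamma-3\eta)d$$
persists once it holds.

W.h.p. every ant makes $\lceil\eta^{-1}\ln n\rceil$ steps within $O(\log n)$ rounds after $t_0$. If the first inequality failed throughout these rounds, they would end with $Q\le1$. If the second failed throughout, they would end with $Q=n$. So both hold by then, and (E2) gives $|d-W_t|\le(\gamma+4\eta)d$ from then on. □

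## C Finite Automata - Proof of Theorem 3.6

With sigmoid feedback and $\lambda\ge8\ln n$, w.h.p. all feedback up to time $n^4$ is correct whenever $W_t\ne d$. We may therefore assume that every round has one of three types: all `overload` (exactly when $W_t>d$), all `lack`, or independent fair coins (only when $W_t=d$).

Let the automaton have $S$ states, and let $p$ be its least positive transition probability. Let $P$ be its one-round transition matrix under `overload`, including misses. We first treat two degenerate cases.

- Suppose that from some state no sequence of `lack` values, including the empty one, leads to a working state. If all ants start there, none ever works.
- Suppose that some working state $z$ is recurrent for $P$. Since $P$ has a positive diagonal, $\inf_tP^t(z,z)>0$. If all ants start in $z$, then w.h.p. the load is $\Omega(n)$ up to time $n^4$.

In the remaining case, any initial state will do. Let $w$ be the indicator vector of the working states, so that $P^tw\to0$. The span of $w,Pw,\dots,P^{S-1}w$ is invariant under $P$, and $P^t$ tends to zero on it, hence does so exponentially fast. Thus $P^tw=\sum_{j<S}c_j(t)P^jw$ with exponentially small coefficients. Consequently there are constants $C$ and $\rho\in(0,1)$ such that the expected load $f$ of any overload run satisfies
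$$f(t)\le C\rho^t\max_{j<S}f(j).\tag{9}$$

Let $H=\lfloor\ln n/(8\ln(1/\delta))\rfloor$. We show that w.h.p. every interval $[s,s+H]$ with $s\le n^4$ contains a load of at least $n^{2c}d$, for a constant $c\in(0,1/8]$. This proves the theorem.

**Case 1: at least $S$ times in $[s,s+H)$ have load at most $d$.** Fix a sequence of $H$ round types of which at least $S$ are not `overload`. Feed it to the ants from time $s$, using their own randomness for these rounds. An ant can follow a shortest `lack` path to a working state and miss all other rounds. So the ants work at time $s+H$ independently, each with probability at least
$$\delta^H(\alpha p/2)^S=\Omega(n^{-1/8}).$$
The load is then at least $n^{1/4}d$, except with probability $e^{-\Omega(n^{7/8})}$. A union bound over $s$ and the at most $3^H$ sequences covers the sequence that actually occurs.

**Case 2: fewer than $S$ such times.** Then $[s,s+H)$ contains $\ell\ge H/S-1$ consecutive times with load above $d$. During these the execution follows an overload run, with expected load $f$ say. By Theorem D.1 and a union bound, w.h.p. the load is within $\frac12\max\{f,d\}$ of $f$ on all such stretches. So $f(\ell-1)\ge d/2$. By (9), some $j<S$ has
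$$f(j)\ge\rho^{-(\ell-1)}d/(2C)=n^{\Omega(1)}d.$$
The load at that time is at least $f(j)/2$. □

## D Auxiliary Tools

**Theorem D.1** (Chernoff and Hoeffding bounds). *Let $X$ be a sum of $k$ independent random variables with values in $[0,1]$.*

1. *For $m\ge\mathbb E[X]$ and $\varepsilon\in(0,1]$, we have $\mathbb P\big[|X-\mathbb E[X]|\ge\varepsilon m\big]\le2e^{-\varepsilon^2m/3}$.*
2. *For $u>0$, we have $\mathbb P\big[|X-\mathbb E[X]|\ge u\big]\le2e^{-2u^2/k}$.*
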